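# How many groups can a normal theory likelihood ratio test tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normal theory likelihood ratio tests for the equality of $q$ covariance matrices and of $q$ distributions when the data are not normal. Both $q$ and the dimension $p$ tend to infinity, and the ratios of $p$ to the group sizes stay in a compact subset of $(0,1)$. The observations are affine images of vectors whose components are i.i.d. with a bounded density and a finite fourth moment.

In this model, the central limit theorems of Dette and Dörnemann hold on their whole range $q=o(p^2)$ if and only if the kurtosis equals three and the sixth moment is finite. Under these conditions the range cannot be enlarged in general. For symmetric components we give necessary and sufficient conditions for every range $q=o(p^\gamma)$.

If all moments are finite and the groups have equal size, we determine the critical order of $q$ for every limiting ratio, with at most one exception. Outside this exception, a nonzero third moment forces $q=o(p^4)$. We also construct skewed laws whose critical order at a prescribed rational ratio is any prescribed positive even power of $p$. The proofs rest on an expansion of the expected log-determinant to all orders, and on the concavity of its non-normal part in the dimension.

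Keywords: likelihood ratio test, many groups, non-normality, random determinant

AMS subject classification: 62H15, 62H10, 60B20

## 1 Introduction

Likelihood ratio tests for normal populations can be calibrated by central limit theorems when the dimension $p$ is comparable to the sample sizes [see Bai et al. (2009) and Jiang and Yang (2013)]. Dette and Dörnemann (2020) observed that approximations derived for a fixed number $q$ of groups deteriorate when $q$ is large. They proved limit theorems for the two main $q$-sample statistics under a growth condition which, for group sizes proportional to $p$, reads $q=o(p^2)$. For normal data and the comparison of covariance matrices, Guo and Qi (2024) later removed this condition. The question then arises how far such results extend beyond the normal law.

The following example shows that the number of groups is a real obstacle. Let $\zeta$ take the values $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$, and let $N$ be an independent standard normal variable. The variable
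$$\xi=(\zeta+N)/\sqrt2 \tag{1.1}$$
is symmetric and sub-Gaussian, has a smooth density, and shares its first five moments with $N$. Take $q$ samples of size $2p$ in which all components of all observations are independent copies of $\xi$. We will see that the probability of a false rejection tends to the nominal level if $q/p^2\to0$, and tends to one if $q/p^2\to\infty$.

The present paper locates transitions of this type. Every group contributes a log-determinant to the statistic. Non-normality shifts its mean by a small amount $b$, and the standardized statistic is shifted by a multiple of $\sqrt q\,b$. We therefore need the exact order of $b$, however small it is.

In Section 2 we prove a limit theorem without any restriction on the growth of $q$, and derive necessary and sufficient moment conditions. In Section 3 we expand $b$ to all orders when all moments exist, and obtain the critical number of groups. Odd and even cumulants can cancel in this expansion. The cancellation is limited by the fact that $b$ is a concave function of the dimension. All proofs are given in Section 4.

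The closest earlier work is Dörnemann (2023), who studies the likelihood ratio statistic for equal covariance matrices with non-normal data having $4+\delta$ moments. Her Theorem 3.1 assumes that every group size exceeds $p$ and that the ratio of $p$ to the total sample size is bounded away from zero, which keeps $q$ bounded. The effect of kurtosis on tests for variances is classical [see Box (1953)].

Limit laws for a single non-normal log-determinant are due to Girko (1998), Nguyen and Vu (2014), Bao et al. (2015), Wang et al. (2018) and Liu et al. (2026), among others. They determine the centering up to an error that is small relative to the standard deviation, which is too coarse once it is multiplied by a power of $p$. From this literature we take the Gram–Schmidt decomposition and the replacement of rows or columns by normal ones. Cumulant corrections in powers of the inverse matrix size appear, for resolvents, in Khorunzhy et al. (1996). Our expansion uses finite differences in $p$, which reduce the problem to fixed dimensions.

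## 2 Some $q$-sample problems for non-normal data

### 2.1 Testing equality of covariance matrices and of distributions

Throughout the paper, $F$ is a fixed distribution with **mean zero, variance one, a finite fourth moment and a bounded density**. We write $\xi$ for a variable with law $F$, $\kappa_j$ for its cumulants and $\Phi$ for the standard normal law. The observations are
$$X_{ji}=\mu_j+\Sigma^{1/2}Z_{ji}\in\mathbb R^p,\qquad 1\le i\le n_j,\quad 1\le j\le q,$$
where $\Sigma$ is positive definite and all components of all $Z_{ji}$ are independent with law $F$. Put $n=\sum_j n_j$.

A *design* is a sequence of parameters $(p,q,n_1,\dots,n_q)$ such that, for some fixed $\eta>0$,
$$p\to\infty,\qquad q\to\infty,\qquad \eta\le p/n_j\le1-\eta\quad(1\le j\le q). \tag{2.1}$$
It is *balanced with ratio* $y\in(0,1)$ if $n_1=\dots=n_q=m$ and $p/m\to y$. Balanced designs are indexed by $m$, which may run through any infinite set of integers.

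Define
$$A_j=\sum_{i}(X_{ji}-\bar X_j)(X_{ji}-\bar X_j)^\top,\qquad A=\sum_jA_j,\qquad S=\sum_{j,i}(X_{ji}-\bar X)(X_{ji}-\bar X)^\top .$$
Bartlett's modified likelihood ratio for equal covariance matrices and the likelihood ratio for equal normal distributions are
$$\tilde\Lambda_n=\frac{\prod_j|A_j/(n_j-1)|^{(n_j-1)/2}}{|A/(n-q)|^{(n-q)/2}},\qquad \Lambda_n=\frac{\prod_j|A_j/n_j|^{n_j/2}}{|S/n|^{n/2}} .$$
All results hold in both of the following cases:

- $L_n=\log\tilde\Lambda_n$ and $w_j=n_j-1$, with arbitrary means;
- $L_n=\log\Lambda_n$ and $w_j=n_j$, with $\mu_1=\dots=\mu_q$.

With $h(y)=-\log(1-y)-y$, set
$$T_n=\frac{L_n-\mathbb E_\Phi L_n}{v_n},\qquad v_n^2=\frac12\sum_{j=1}^qn_j^2\,h(p/n_j).$$
The test of nominal level $\alpha$ rejects if $T_n<\Phi^{-1}(\alpha)$. We call the normal calibration *valid* for $F$ along a design if $T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.

Let $P_m=I_m-\mathbf 1\mathbf 1^\top/m$, and let $Z$ be an $m\times p$ matrix with i.i.d. entries. The central quantity of this paper is
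$$b(p,m)=\mathbb E_F\log|Z^\top P_mZ|-\mathbb E_\Phi\log|Z^\top P_mZ|,\qquad 1\le p<m,$$
with $b(0,m)=0$.

**Theorem 2.1.** *Consider any design.*

(a) *If $\kappa_4=0$, then*
$$T_n-\delta_n\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\text{where}\quad \delta_n=\frac1{2v_n}\sum_{j=1}^qw_j\,b(p,n_j).$$

(b) *If $\kappa_4\neq0$, then $T_n\to-\operatorname{sign}(\kappa_4)\,\infty$ in probability.*

**Remark 2.1.**

(a) Under (2.1) we have $n\asymp pq$ and $v_n^2\asymp p^2q$. The growth conditions $q=o(\sqrt{p(n-q)})$ and $q=o(\sqrt{pn})$ in Theorems 3.1 and 3.2 of Dette and Dörnemann (2020) are then both equivalent to $q=o(p^2)$.

By convergence of types, any deterministic standardization of $L_n$ with a standard normal limit for normal data has the form $(1+o(1))T_n+o(1)$. Our results thus apply to every such standardization within its range.

(b) If $\kappa_4=0$, validity is equivalent to $\delta_n\to0$. For a balanced design,
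$$\delta_n=\frac{\sqrt q\;b(p,m)}{\sqrt{2h(y)}}\,(1+o(1)). \tag{2.2}$$

(c) Some regularity of $F$ is needed. If $F$ has an atom and $q$ grows fast enough, then one of the $A_j$ is singular with probability tending to one.

### 2.2 Necessary and sufficient conditions

The assumption on odd moments in the next result is void for $\gamma\le2$. For symmetric $F$ it holds for every $\gamma$.

**Theorem 2.2.** *Let $\gamma>0$, and assume that $\mathbb E\xi^r=0$ for every odd $r<2+\gamma/2$ with $\mathbb E|\xi|^r<\infty$. The following statements are equivalent.*

(i) *The normal calibration is valid along every design with $q=o(p^\gamma)$.*

(ii) *For some sequence $p_m$ with $p_m/m\to y\in(0,1)$, it is valid along every balanced design with $p=p_m$ and $q=o(p^\gamma)$.*

(iii) *We have*
$$\begin{cases}\mathbb E|\xi|^{4+\gamma}<\infty&\text{if }\gamma\text{ is an even integer},\\[2pt] \sup_{t>0}t^{4+\gamma}\,\mathbb P(|\xi|>t)<\infty&\text{otherwise},\end{cases}$$
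*and $\kappa_{2r}=0$ whenever $4\le2r<4+\gamma$.*

**Remark 2.2.**

(a) Take $\gamma=2$. Within our model, the theorems of Dette and Dörnemann (2020) extend to $F$ on the entire range $q=o(p^2)$ precisely if $\mathbb E\xi^4=3$ and $\mathbb E\xi^6<\infty$. No symmetry is required. In particular, four normal moments and a finite moment of order $4+\delta$ with $\delta<2$ do not suffice.

(b) The form of (iii) resembles the conditions of Ibragimov (1967) for rates in the classical central limit theorem.

## 3 The critical number of groups

### 3.1 The bias of the log-determinant

For $k\ge2$ we introduce the condition
$$(\mathrm C_k)\qquad \mathbb E\xi^{2k-2}<\infty,\qquad \kappa_j=0\ \text{ for all odd }j<k\text{ and all even }j\text{ with }4\le j<2k .$$
Condition $(\mathrm C_2)$ always holds, and $(\mathrm C_3)$ means $\kappa_4=0$. We write $\Delta b(i,m)=b(i+1,m)-b(i,m)$ for the difference in the dimension, and $\Delta^l$ for its iterates.

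**Theorem 3.1.**

(a) *For every $m$, the sequence $b(0,m),\dots,b(m-1,m)$ is concave.*

(b) *Assume that $F$ has all moments and satisfies $(\mathrm C_k)$ for some $k\ge3$. For fixed $L\geq1$, uniformly in $p\le(1-\eta)m$,*
$$b(p,m)=\sum_{l=1}^L\binom pl\Delta^lb(0,m)+O\big(m^{-(L+1)(k-2)}\big). \tag{3.1}$$
*With the same uniformity,*
$$b(p,m)=\sum_{r=1}^L\frac{B_r(p/m)}{m^r}+O(m^{-L-1}). \tag{3.2}$$
*Here $B_r$ is a polynomial of degree at most $r$ with $B_r(0)=0$. Its coefficients are universal polynomials in the moments of $F$.*

Note that the differences in (3.1) involve only determinants of size at most $L$.

### 3.2 Exact thresholds

Let $F\ne\Phi$ have all moments. Its *order* is the smallest $k\ge2$ such that either $\kappa_{2k}\ne0$, or $k$ is odd and $\kappa_k\neq0$. The order is finite because $\Phi$ is determined by its moments, and $F$ satisfies $(\mathrm C_k)$. Put
$$\beta=\frac{(-1)^{k-1}}k\big(\kappa_{2k}+\omega_k\kappa_k^2\big),\qquad \omega_k=\begin{cases}2^{k-1}\{(2k-1)!!-(k!!)^2\}/k!&k\text{ odd},\\0&k\text{ even}.\end{cases}$$
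For $k=3$ this is $\beta=(\kappa_6+4\kappa_3^2)/3$. The order $k=2$ is covered by Theorem 2.1(b).

**Theorem 3.2.** *Let $F\neq\Phi$ have all moments and order $k\ge3$. There exist an even integer $\gamma$ and a nonzero polynomial $B(y)=\beta_1y-\beta_2y^2$, depending only on $F$, such that the following holds along every balanced design with ratio $y$.*

*If $q/p^\gamma\to\tau\in[0,\infty)$, then*
$$T_n\xrightarrow{\mathcal D}\mathcal N\Big(\frac{\sqrt\tau\,y^{\gamma/2}B(y)}{\sqrt{2h(y)}},\,1\Big).$$
*If $B(y)\ne0$, which excludes at most one $y\in(0,1)$, then the normal calibration is valid if and only if $q=o(p^\gamma)$. In this case $q/p^\gamma\to\infty$ implies $T_n\to\operatorname{sign}(B(y))\,\infty$ in probability. Moreover:*

(a) *If $\beta\ne0$, then $\gamma=2k-4$ and $B(y)=\beta y$.*

(b) *If $\beta=0$, then $2k-2\le\gamma\le4k-8$.*

**Remark 3.1.**

(a) For symmetric laws we are always in case (a). A first discrepancy in the moment of order $6,8,10,\dots$ gives the critical order $p^2,p^4,p^6,\dots$.

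For the law (1.1) we have $\kappa_6=-3/4$ and $\beta=-1/4$. The probability of a false rejection therefore converges to
$$\Phi\Big(\Phi^{-1}(\alpha)+\frac{y^2\sqrt\tau}{4\sqrt{2h(y)}}\Big)\qquad\text{if }q/p^2\to\tau\in[0,\infty].$$
Hence the range $q=o(p^2)$ in Remark 2.2(a) cannot even be replaced by $q=O(p^2)$.

(b) Let $\kappa_3\neq0$ and $\kappa_4=0$. Then $\gamma=2$ unless $\kappa_6=-4\kappa_3^2$, in which case $\gamma=4$. No choice of the remaining moments gives a larger $\gamma$.

(c) In case (b) of the theorem, the proof reads off $\gamma$ from the expansion of the one-dimensional quantity $b(1,m)$.

### 3.3 The exceptional ratio

At the one ratio that Theorem 3.2 may exclude, the critical exponent can be arbitrarily large. On the other hand, only the normal law admits all powers of $p$ for two different sequences of dimensions.

**Theorem 3.3.**

(a) *Let $y\in(0,1)$ be rational and let $L\geq1$ be an integer. There is a law $F$ with a smooth bounded density, all moments and $\kappa_3\ne0$ such that, along balanced designs with $p=ym$, the normal calibration is valid if and only if $q=o(p^{2L})$.*

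(b) *Let $p_m<p_m'$, where $p_m/m$ and $p_m'/m$ have limits in $(0,1)$. Suppose that for every integer $K\geq 1$ the normal calibration is valid along the two balanced designs with $q=m^K$ and dimensions $p_m$ and $p'_m$. Then $F=\Phi$.*

**Remark 3.2.** Part (b) assumes no moment beyond the fourth, and $p_m'=p_m+1$ is allowed. The law in part (a) depends on $L$. We do not know whether one non-normal law can admit all powers of $p$ along a single sequence of dimensions.

## 4 Proofs

Constants $c,C>0$ may depend on $F$, $\eta$ and fixed orders of expansion. A term is called *negligible* if it is $O(m^{-K})$ for every $K$.

### 4.1 Auxiliary results

In this subsection $x\in\mathbb R^m$ has independent components with law $F$, and $Q$ is a deterministic orthogonal projection of rank $d\ge\eta m/2$. Put
$$W=x^\top Qx/d,\qquad \ell(Q)=\mathbb E_F\log W-\mathbb E_\Phi\log W .$$
All estimates are uniform in $Q$ as $m\to\infty$.

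We use two published results. The first is Theorem 1.1 of Rudelson and Vershynin (2015). If a vector has independent components with densities bounded by $M$, then its orthogonal projection onto a $d$-dimensional subspace has a density bounded by $(CM)^d$, where $C$ is absolute. A $d$-dimensional ball of radius $\sqrt{td}$ has volume at most $(2\pi et)^{d/2}$, so
$$\mathbb P(W\le t)\le(Ct)^{d/2}.$$
This holds for every rank $d\geq1$, and it makes all logarithms below integrable. It also gives $c_0\in(0,1)$ such that, for fixed $s\ge0$,
$$\mathbb E\big[W^{-s}\,\mathbf 1\{W<c_0\}\big]=O(e^{-d}). \tag{4.1}$$

The second is Lemma B.26 of Bai and Silverstein (2010). For independent standardized components with uniformly bounded moments of order $2s$, $s\ge2$, and a symmetric matrix $G$, it gives
$$\mathbb E|x^\top Gx-\operatorname{tr}G|^s\le C\|G\|^s. \tag{4.2}$$
Here and below $\|\cdot\|$ is the Euclidean (Frobenius) norm.

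**Lemma 4.1.** *The variables $(x^\top Gx-\operatorname{tr}G)^2$, where $m\ge1$ and $G$ is symmetric with $\|G\|\le1$, are uniformly integrable.*

*Proof.* Write $\xi=\xi'+\xi''$, where $\xi'$ is the centered truncation of $\xi$ at a fixed level, and split $x=x'+x''$ accordingly. By (4.2), the centered version of $x'^\top Gx'$ is bounded in $L^4$. The difference $x^\top Gx-x'^\top Gx'=x''^\top G(x+x')$ has variance at most $C(\mathbb E\xi''^4)^{1/2}$, as is seen by separating diagonal and off-diagonal terms. This bound tends to zero as the truncation level grows. $\square$

**Lemma 4.2.** *Assume $(\mathrm C_k)$ for some $k\ge2$, and put $H_k(m)=\mathbb E[\xi^{2k-2}\min(\xi^2,m)]$.*

(a) *For large $m$,*
$$|\ell(Q)|\le Cm^{1-k}H_k(m),\qquad (-1)^{k-1}m^{k-1}\ell(Q)\ge cH_k(m)-C .$$

(b) *If $\mathbb E\xi^{2k}<\infty$ and $g\sim\mathcal N(0,Q)$, then*
$$\ell(Q)=\frac{(-1)^{k-1}}{k\,d^k}\Big\{\kappa_{2k}\sum_aQ_{aa}^k+\mathbf 1\{k\text{ odd}\}\,\kappa_k^2\,\frac{2^{k-1}}{k!}\,\mathbb E\Big(\sum_ag_a^k\Big)^2\Big\}+o(m^{1-k}).$$

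*Proof. Step 1: an integral representation.* Let $\varphi$ be the characteristic function of $F$. Near zero write
$$\log\varphi(s)=-s^2/2+R(s)+iJ(s),$$
with $R$ and $J$ real. After multiplication by a smooth even cutoff equal to one near zero, $R$ and $J$ are compactly supported $C^1$ functions on $\mathbb R$. The function $J$ is odd, $|R(s)|\le Cs^4$ and $|J(s)|\le C|s|^3$. For $t>0$ put
$$s_a=(2t/d)^{1/2}g_a,\qquad U_t=\sum_aR(s_a),\qquad V_t=\sum_aJ(s_a).$$

We have $\log W=\int_0^\infty(e^{-t}-e^{-tW})\,dt/t$ and $e^{-tW}=\mathbb E_g\exp(i\sum_as_ax_a)$. Therefore
$$\ell(Q)=\int_0^\infty\mathbb E\Big[e^{-t\|g\|^2/d}-\operatorname{Re}\prod_a\varphi(s_a)\Big]\frac{dt}t .$$
The range $t>t_m:=\log^2m$ is negligible. This follows from $\int_{t_m}^\infty e^{-tW}dt/t\le e^{-t_mW}/(t_mW)$ and (4.1), applied to both $F$ and $\Phi$.

The complement of the event
$$\mathcal G=\big\{\max_a|g_a|\le\log m,\ \ \big|\|g\|^2/d-1\big|\le m^{-1/3}\big\}$$
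has negligible probability. The expression in square brackets is bounded in modulus by $\sum_a|e^{-s_a^2/2}-\varphi(s_a)|\le2t\|g\|^2/d$. Hence $\mathcal G^c$ contributes a negligible amount to the integral over $t\le t_m$.

On $\mathcal G$ and for $t\le t_m$ we have $|s_a|\le Cm^{-1/2}\log^2m$, so $U_t$ and $V_t$ tend to zero uniformly. There the expression in square brackets equals
$$e^{-t\|g\|^2/d}(1-e^{U_t}\cos V_t)=e^{-t}\big\{-U_t+\tfrac12V_t^2+o(1)(|U_t|+V_t^2)\big\},$$
with a uniform $o(1)$. By the polynomial bounds on $R$ and $J$, we may restore $\mathcal G^c$ and the range $t>t_m$ at negligible cost. With the notation $\langle Y\rangle=\int_0^\infty e^{-t}\,\mathbb EY_t\,dt/t$, we obtain
$$\ell(Q)=-\langle U\rangle+\tfrac12\langle V^2\rangle+o\big(\langle|U|+V^2\rangle\big)+\text{a negligible term}. \tag{4.3}$$

For an odd $C^1$ function $f$ with polynomially bounded derivative, $\sum_af(s_a)$ is centered. The Gaussian Poincaré inequality gives
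$$\mathbb E\Big(\sum_af(s_a)\Big)^2\le\frac{2t}d\sum_a\mathbb Ef'(s_a)^2. \tag{4.4}$$
Under $(\mathrm C_k)$ the function $J$ is $C^k$, because $k\le2k-2$, and its derivatives of order less than $k$ vanish at zero. Thus $|J'(s)|\le C|s|^{k-1}$, and $\langle V^2\rangle=O(m^{1-k})$.

*Step 2: proof of (a).* Put
$$f_k(t)=(-1)^k\Big\{\cos t-\sum_{j=0}^{k-1}\frac{(-1)^jt^{2j}}{(2j)!}\Big\},\qquad\rho(s)=\mathbb Ef_k(s\xi).$$
Since $f_1=1-\cos t$ and $f_k''=f_{k-1}$, we have $f_k(t)>0$ for $t\ne0$ and $k\geq 2$. The behaviour at zero and infinity then shows that $f_k(t)\asymp\min(t^{2k-2},t^{2k})$.

By $(\mathrm C_k)$, the odd moments of order less than $k$ vanish. The even moments of order less than $2k$ are those of $\Phi$. Indeed, in the moment–cumulant formula for such a moment, a partition with an odd block has an odd block of size less than $k$. Consequently, as $s\to0$,
$$\operatorname{Re}\varphi(s)=e^{-s^2/2}+(-1)^k\rho(s)+O(s^{2k}),\qquad\operatorname{Im}\varphi(s)=O(|s|^k).$$
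It follows that $R(s)=(-1)^k\rho(s)(1+o(1))+O(s^{2k})$. Since $R$ is bounded and $c\min(1,s^{2k})\le\rho(s)\le Cs^{2k-2}$, we get for all real $s$
$$|R(s)|\le C\rho(s),\qquad(-1)^kR(s)\ge c\rho(s)-Cs^{2k}. \tag{4.5}$$

For all real $\lambda$,
$$c\min(\lambda^{2k-2},\lambda^{2k})\le\frac{\rho(\lambda/\sqrt m)}{m^{-k}H_k(m)}\le C\max(\lambda^{2k-2},\lambda^{2k}).$$
The variable $\sqrt m\,s_a$ is centered normal with variance $2tmQ_{aa}/d$. All $Q_{aa}$ lie in $[0,1]$, and at least $\eta m/4$ of them exceed $\eta/4$. Hence
$$\Big\langle\sum_a\rho(s_a)\Big\rangle\asymp m^{1-k}H_k(m),\qquad\Big\langle\sum_as_a^{2k}\Big\rangle=O(m^{1-k}).$$
Since $H_k(m)\ge H_k(1)>0$, part (a) follows from (4.3) and (4.5).

*Step 3: proof of (b).* Now $R(s)=(-1)^k\kappa_{2k}s^{2k}/(2k)!+s^{2k}\varepsilon(s)$, where $\varepsilon$ is bounded and tends to zero at zero. Also
$$\langle s_a^{2k}\rangle=(2Q_{aa}/d)^k(2k-1)!!\,(k-1)!=(Q_{aa}/d)^k\,(2k)!/k .$$
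By dominated convergence, $-\langle U\rangle$ equals the first term in (b) up to $o(m^{1-k})$.

Similarly, $J(s)=\pm\mathbf 1\{k\text{ odd}\}\kappa_ks^k/k!+J_1(s)$, where $J_1$ is odd and $J_1'(s)/|s|^{k-1}$ is bounded and tends to zero at zero. By (4.4) and dominated convergence, $\langle(\sum_aJ_1(s_a))^2\rangle=o(m^{1-k})$. Finally,
$$\Big\langle\Big(\sum_as_a^k\Big)^2\Big\rangle=(2/d)^k(k-1)!\;\mathbb E\Big(\sum_ag_a^k\Big)^2 .$$
Bounding the cross term by the Cauchy–Schwarz inequality, we see that $\frac12\langle V^2\rangle$ equals the second term in (b) up to $o(m^{1-k})$. The remainder in (4.3) is also $o(m^{1-k})$. $\square$

We apply these results through the Gram–Schmidt decomposition. Let $P$ be a projection of rank $\nu\geq p$ in $\mathbb R^m$, and let $Z=(z_1,\dots,z_p)$ have i.i.d. entries. Let $Q_i$ project onto the orthogonal complement of $Pz_1,\dots,Pz_{i-1}$ within the range of $P$. It is independent of $z_i$ and almost surely has rank $d_i=\nu-i+1$. With $W_i=z_i^\top Q_iz_i/d_i$,
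$$|Z^\top PZ|=\prod_{i=1}^pd_iW_i,\qquad \mathbb E_F\log|Z^\top PZ|-\mathbb E_\Phi\log|Z^\top PZ|=\sum_{i=1}^p\mathbb E_F\,\ell(Q_i). \tag{4.6}$$
The second identity holds because, for a normal column, the conditional law of $d_iW_i$ is $\chi^2_{d_i}$ whatever $Q_i$ is. For $P=P_m$ it expresses $b(p,m)$. We also note that
$$d^{-k}\sum_aQ_{aa}^k\ge m^{1-k} \tag{4.7}$$
by Jensen's inequality.

### 4.2 Proof of Theorem 2.1

By invariance we may take $\Sigma=I_p$ and all means zero. In the setting of (4.6), assume $\nu-p\ge\eta m/2$ and put $\psi(w)=\log w-w+1$. Then
$$D:=\log|Z^\top PZ|-\frac1\nu\operatorname{tr}(Z^\top PZ)=\text{const}+\sum_{i=1}^pz_i^\top G_iz_i+\sum_{i=1}^p\psi(W_i), \tag{4.8}$$
where
$$G_i=Q_i/d_i-P/\nu,\qquad\operatorname{tr}G_i=0,\qquad\|G_i\|^2=1/d_i-1/\nu .$$
The first sum in (4.8) is a martingale with variance $O(p^2/m^2)$. If $\kappa_4=0$, its increments have the deterministic conditional variances $2(1/d_i-1/\nu)$.

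For $w\ge c_0$ we have $\psi(w)^2\le C(w-1)^2\min\{1,(w-1)^2\}$. By Lemma 4.1 the variables $d(W-1)^2$ are uniformly integrable. Together with (4.1), this gives $\mathbb E\psi(W)^2=o(1/m)$ uniformly in $Q$. Given the preceding columns, the mean of $\psi(W_i)$ is a constant plus $\ell(Q_i)$. Splitting off these conditional means leaves a martingale, so
$$\operatorname{Var}\Big(\sum_i\psi(W_i)\Big)\le o(p/m)+2p^2\sup_Q\ell(Q)^2. \tag{4.9}$$
By Lemma 4.2(b) with $k=2$, the quantity $\sup_Q|\ell(Q)|$ is $O(1/m)$, and it is $o(1/m)$ if $\kappa_4=0$.

Let $D_j$ be the variable (4.8) for the $j$th group, with $P=P_{n_j}$. Let $D_0$ be the variable for the pooled $n\times p$ matrix, with $P=\bigoplus_jP_{n_j}$ in the case of $\tilde\Lambda_n$ and $P=P_n$ in the case of $\Lambda_n$. With $w_0=\sum_{j=1}^qw_j\le n$,
$$2L_n=\text{const}+\sum_{j=1}^qw_jD_j-w_0D_0+E_n .$$
For $\tilde\Lambda_n$ we have $E_n=0$. For $\Lambda_n$,
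$$E_n=\sum_j\frac{n_j}{n_j-1}\operatorname{tr}A_j-\frac n{n-1}\operatorname{tr}S .$$
Since $\|\frac m{m-1}P_m-I_m\|^2\le2$, this is a sum of $p$ independent quadratic forms whose matrices have norm $O(\sqrt q)$. Its variance is $O(pq)=o(v_n^2)$, and its mean does not depend on $F$.

Since $p/n\to0$, the bounds above and (4.6) give
$$\operatorname{Var}(w_0D_0)=o(pn)=o(v_n^2),\qquad w_0|\mathbb E_FD_0-\mathbb E_\Phi D_0|=O(p)=o(v_n).$$
Also $\mathbb E_FD_j-\mathbb E_\Phi D_j=b(p,n_j)$ for $j\geq1$. We conclude that
$$T_n=\delta_n+\frac1{2v_n}\sum_{j=1}^qw_j(D_j-\mathbb E_FD_j)+o_{\mathbb P}(1). \tag{4.10}$$

The variables $D_1,\dots,D_q$ are independent with bounded variances, so $T_n-\delta_n$ is tight. If $\kappa_4\neq0$, then Lemma 4.2(b), (4.6) and (4.7) give $-\operatorname{sign}(\kappa_4)\,b(p,n_j)\ge c$. Hence $-\operatorname{sign}(\kappa_4)\,\delta_n\ge c\sqrt q$, which proves (b).

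If $\kappa_4=0$, the right-hand side of (4.9) is $o(1)$ uniformly over the groups. By independence, the terms $\psi(W_i)$ contribute $o_{\mathbb P}(1)$ to (4.10). What remains is a martingale with $pq$ increments, whose conditional variances add up to
$$\frac1{2v_n^2}\sum_{j=1}^qw_j^2\sum_{i=1}^p\Big(\frac1{n_j-i}-\frac1{n_j-1}\Big)\longrightarrow1 .$$
Each increment is conditionally a centered quadratic form whose matrix has squared norm $O(1/(pq))$. Lemma 4.1 therefore yields the conditional Lindeberg condition. These two conditions imply convergence to $\mathcal N(0,1)$ by the martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1]. This proves (a). $\square$

### 4.3 Proof of Theorem 2.2

Let $k=\lceil2+\gamma/2\rceil\ge3$, so that $2k-2<4+\gamma\le2k$. Under the assumption on odd moments, (iii) is equivalent to
$$(\mathrm C_k)\quad\text{and}\quad H_k(m)=O(m^{k-2-\gamma/2}). \tag{4.11}$$
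Indeed, if $4+\gamma=2k$, this is monotone convergence. If $4+\gamma<2k$, one direction follows from $H_k(m)\ge m^k\,\mathbb P(|\xi|>\sqrt m)$. The other follows from
$$H_k(m)=2k\int_0^{\sqrt m}t^{2k-1}\mathbb P(|\xi|>t)\,dt+(2k-2)\,m\int_{\sqrt m}^\infty t^{2k-3}\mathbb P(|\xi|>t)\,dt .$$

If (4.11) holds, then Lemma 4.2(a) and (4.6) give $\max_j|b(p,n_j)|=O(p^{-\gamma/2})$. Thus $\delta_n=O(\sqrt{q/p^\gamma})$, and (i) follows. Clearly (i) implies (ii).

Now assume (ii). By Theorem 2.1(b) we have $\kappa_4=0$, so $(\mathrm C_3)$ holds. We claim that $b_m:=b(p_m,m)=O(m^{-\gamma/2})$. Otherwise $m^{\gamma/2}|b_m|\to\infty$ along a subsequence. Choose $q=\lceil\log m+b_m^{-2}\rceil$ on this subsequence and $q=\lceil\log m\rceil$ elsewhere. Then $q\to\infty$ and $q=o(p^\gamma)$, but $\delta_n\not\to0$ by (2.2). This contradicts (ii).

Suppose that $(\mathrm C_r)$ holds for some $3\le r\le k$. By Lemma 4.2(a) and (4.6),
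$$H_r(m)\le C+Cm^{r-2}|b_m|\le C+Cm^{r-2-\gamma/2}.$$
For $r=k$ this is (4.11). For $r<k$ the last exponent is negative, so $\mathbb E\xi^{2r}<\infty$. By assumption, the odd cumulants of order at most $r$ then vanish. Lemma 4.2(b) and (4.7) give
$$m^{r-2}|b_m|\ge c|\kappa_{2r}|-o(1).$$
The left-hand side tends to zero. Hence $\kappa_{2r}=0$, and $(\mathrm C_{r+1})$ holds. Induction on $r$ completes the proof. $\square$

### 4.4 Proof of Theorem 3.1

Let $l\ge1$ and $i+l\le m-1$. Let $Z$ have $i$ columns with law $F^{\otimes m}$, and let $X=(x_1,\dots,x_l)$ consist of further independent columns. Then
$$\log|(Z,X)^\top P_m(Z,X)|=\log|Z^\top P_mZ|+\log|X^\top QX|,$$
where $Q=Q_{i+1}$ has rank $d=m-1-i$.

Suppose that $r$ columns of $X$ have law $F^{\otimes m}$ and the others are standard normal. Move the normal columns to the end and use the product formula in (4.6). This shows that the left-hand side has expectation $b(i+r,m)$ plus a constant which does not depend on $r$. Take the alternating sum over all $2^l$ choices of laws. With the signed measure $\sigma=F^{\otimes m}-\Phi^{\otimes m}$, we obtain
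$$\Delta^lb(i,m)=\mathbb E\int\log|X^\top QX/d|\;\sigma(dx_1)\cdots\sigma(dx_l), \tag{4.12}$$
where the expectation refers to $Q$.

*Proof of (a).* Put $u(x)=Qx/\|Qx\|$. For $l=2$, almost everywhere,
$$\log|X^\top QX|=\log\|Qx_1\|^2+\log\|Qx_2\|^2-\sum_{r\ge1}\frac1r\big(u(x_1)^\top u(x_2)\big)^{2r}.$$
The first two terms integrate to zero because $\sigma$ has total mass zero. Under each of the four product laws, the series is integrable and can be integrated termwise by monotone convergence. The power $(u(x_1)^\top u(x_2))^{2r}$ is the inner product of the tensors $u(x_1)^{\otimes2r}$ and $u(x_2)^{\otimes2r}$. This is the positive definiteness familiar from Schoenberg (1942), and it yields
$$\Delta^2b(i,m)=-\sum_{r\ge1}\frac1r\,\mathbb E\,\Big\|\int u(x)^{\otimes2r}\sigma(dx)\Big\|^2\le0. \tag{4.13}$$

*Proof of (b).* The main step is to show that, for fixed $l$,
$$\Delta^lb(i,m)=O(m^{-l(k-1)})\qquad\text{uniformly in }i+l\le(1-\eta)m. \tag{4.14}$$

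Fix $Q$ and put $\mathbf W=X^\top QX/d$. Let $\mathcal P_K$ be the Taylor polynomial of degree $K$ of $\log|\cdot|$ at $I_l$. Under each of the $2^l$ product laws, (4.2) shows that $\|\mathbf W-I_l\|$ is $O(m^{-1/2})$ in every $L^s$. In particular, the event $\|\mathbf W-I_l\|>1/2$ has negligible probability. By (4.1) and (4.6), $\log|\mathbf W|$ is bounded in $L^2$. Hence
$$\mathbb E\big|\log|\mathbf W|-\mathcal P_K(\mathbf W)\big|=O(m^{-(K+1)/2}). \tag{4.15}$$

Taking $K$ large, we may replace the logarithm in (4.12) by $\mathcal P_K(\mathbf W)$. This function is unchanged if a column of $X$ changes sign. We may therefore also replace $\sigma$ by its symmetrization $\bar\sigma$ under $x\mapsto-x$.

The functions $(\operatorname{tr}\Theta\mathbf W)^r$ with $\Theta$ positive definite span the homogeneous polynomials of degree $r$ in $\mathbf W$. This follows by polarization, since the positive definite cone is open. It thus suffices to bound the integral of one such function, with $\Theta$ and $r$ fixed.

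Let $\Gamma$ be an $m\times l$ standard normal matrix, and put $(y_1,\dots,y_l)=d^{-1/2}Q\Gamma\Theta^{1/2}$. Given $X$, the variable $\sum_sy_s^\top x_s$ is centered normal with variance $\operatorname{tr}\Theta\mathbf W$. We expand its moment of order $2r$. Odd powers vanish under $\bar\sigma$, so
$$(2r-1)!!\int(\operatorname{tr}\Theta\mathbf W)^r\,d\bar\sigma^{\otimes l}=\sum_{r_1+\dots+r_l=r}\binom{2r}{2r_1,\dots,2r_l}\,\mathbb E_\Gamma\prod_{s=1}^l\int(y_s^\top x)^{2r_s}\sigma(dx). \tag{4.16}$$

Consider one factor, and put $\pi_j=\sum_a(y_s)_a^j$. Under $F^{\otimes m}$, the $j$th cumulant of $y_s^\top x$ is $\kappa_j\pi_j$. The factor is therefore the sum of the products $\prod_{\mathcal B}\kappa_{|\mathcal B|}\pi_{|\mathcal B|}$ over those partitions of $2r_s$ points into blocks $\mathcal B$ which have no singleton and are not pairings. By $(\mathrm C_k)$ and parity, a nonzero product has either an even block of size at least $2k$, or two odd blocks of size at least $k$.

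Since $y_s\sim\mathcal N(0,\Theta_{ss}Q/d)$, in every fixed $L^t$ norm we have
$$\pi_j=O(m^{1-j/2})\quad(j\text{ even}),\qquad\pi_j=O(m^{(1-j)/2})\quad(j\text{ odd}).$$
The first bound is Minkowski's inequality. The second follows from (4.4) and the equivalence of moments of Gaussian polynomials of fixed degree. Thus every factor in (4.16) is $O(m^{1-k})$ in $L^l$. Hölder's inequality proves (4.14).

Newton's formula reads
$$b(p,m)=\sum_{l=1}^L\binom pl\Delta^lb(0,m)+\sum_{i=0}^{p-L-1}\binom{p-1-i}L\Delta^{L+1}b(i,m). \tag{4.17}$$
The coefficients in the last sum add up to $\binom p{L+1}$. Hence (3.1) follows from (4.14).

For $Q=P_m$, the entries of $(m-1)\mathbf W$ are $\sum_aX_{as}X_{at}-m^{-1}\sum_aX_{as}\sum_aX_{at}$. Consequently, $\mathbb E\mathcal P_K(\mathbf W)$ is a polynomial in $m$ and the moments of $F$, divided by powers of $m$ and $m-1$. By (4.15), for fixed $l$ there is an asymptotic expansion
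$$\Delta^lb(0,m)\sim\sum_{s\ge l(k-1)}a_{l,s}\,m^{-s}, \tag{4.18}$$
whose coefficients are universal polynomials in the moments. The lower limit of summation comes from (4.14).

Insert (4.18) in (3.1) and expand $\binom pl$ in powers of $p$. The resulting terms are multiples of $(p/m)^jm^{-(s-j)}$ with $1\le j\le l$ and $s-j\ge2l-j\ge j$. This proves (3.2). $\square$

### 4.5 Proof of Theorem 3.2

By Theorem 2.1(a) and (2.2), it suffices to find $\gamma$ and $B$ with the stated properties such that
$$b(p,m)=(B(y)+o(1))\,m^{-\gamma/2}\qquad\text{as }p/m\to y. \tag{4.19}$$

Let $g\sim\mathcal N(0,P_m)$, and let $k$ be odd. Distinct components of $g$ have covariance $-1/m$, so Wick's formula gives $\mathbb Eg_a^kg_{a'}^k=-(k!!)^2/m+O(m^{-2})$ for $a\ne a'$. Hence
$$\mathbb E\Big(\sum_ag_a^k\Big)^2=m\{(2k-1)!!-(k!!)^2\}+O(1).$$
For both parities of $k$, Lemma 4.2(b) now yields $b(1,m)=\ell(P_m)=(\beta+o(1))m^{1-k}$. By (3.1) with $L=1$,
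$$b(p,m)=(\beta y+o(1))\,m^{2-k}. \tag{4.20}$$
This settles case (a).

Now let $\beta=0$. By the definition of the order, $k$ is odd and $\mathbb E\xi^k=\kappa_k\ne0$. Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $F$, let $x=(\xi_1,\dots,\xi_m)^\top$, and put $u=P_mx/\|P_mx\|$. Then $\sqrt m\,u_a\to\xi_a$ almost surely for fixed $a$. As all moments are finite, (4.1) shows that $\sqrt m\,u_a$ is bounded in every $L^s$. Thus, for fixed $r,s\ge0$,
$$m^{(r+s)/2}\,\mathbb E_F[u_1^ru_2^s]\longrightarrow\mathbb E\xi^r\,\mathbb E\xi^s, \tag{4.21}$$
and the same holds with $\Phi$ in place of $F$.

In (4.13) with $i=0$, keep only the term $r=k$. In this term keep only the tensor entries whose first $k$ indices equal some $a$ and whose last $k$ indices equal some $a'\neq a$. This gives
$$-\Delta^2b(0,m)\ge\frac{m(m-1)}k\big(\mathbb E_F[u_1^ku_2^k]-\mathbb E_\Phi[u_1^ku_2^k]\big)^2=\Big(\frac{\kappa_k^4}k+o(1)\Big)m^{2-2k}.$$
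Therefore $a_{2,2k-2}<0$ in (4.18). Since $3(k-2)>2k-4$, formula (3.1) with $L=2$ gives
$$b(p,m)=p\,b(1,m)+\big(\tfrac12a_{2,2k-2}\,y^2+o(1)\big)m^{4-2k}.$$

We have $a_{1,k-1}=\beta=0$. If $a_{1,s}\ne0$ for some $k\le s\le2k-4$, take the smallest such $s$. Then (4.19) holds with $\gamma=2s-2$ and $B(y)=a_{1,s}y$. Otherwise it holds with
$$\gamma=4k-8,\qquad B(y)=a_{1,2k-3}\,y+\tfrac12a_{2,2k-2}\,y^2 .$$
In both cases $B$ is nonzero and $2k-2\le\gamma\le4k-8$. $\square$

### 4.6 Proof of Theorem 3.3

*Proof of (a).* Monomials are linearly independent on $(-1,1)$. We can thus choose smooth functions $e_j$ supported in $[-1,1]$ with $\int t^ie_j(t)\,dt=\mathbf 1\{i=j\}$ for $0\le i,j\le2L+4$. For small $\theta=(\theta_0,\dots,\theta_L)$, the function
$$\Phi'+\theta_0e_3+\sum_{r=1}^L\theta_re_{2r+4}$$
is a smooth bounded probability density. The corresponding law $F_\theta$ is standardized, with $\kappa_3=\theta_0$ and $\kappa_4=0$. All its moments are finite and affine in $\theta$. Hence the values $B_r(y;\theta)$ in (3.2) are polynomials in $\theta$, and they vanish at $\theta=0$.

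Suppose that only $\theta_r$ is nonzero, where $r\ge1$. Then $F_\theta$ has the normal moments up to order $2r+3$, and $\kappa_{2r+4}=\theta_r$. Its order is $r+2$. Comparing (3.2) with (4.20), we find
$$B_s(y;\theta)=0\quad(s<r),\qquad B_r(y;\theta)=\frac{(-1)^{r+1}y}{r+2}\,\theta_r .$$
The Jacobian matrix of the map $\theta\mapsto(\theta_0,B_1(y;\theta),\dots,B_L(y;\theta))$ at zero is therefore triangular with nonzero diagonal.

By the inverse function theorem, this map attains the value $(\epsilon,0,\dots,0,\epsilon)$ for some $\epsilon>0$ at an admissible $\theta$. For the resulting law and $p=ym$, (3.2) gives $b(p,m)=\epsilon m^{-L}+O(m^{-L-1})$. The assertion follows from Theorem 2.1(a) and (2.2).

*Proof of (b).* By Theorem 2.1 and (2.2), both $b(p_m,m)$ and $b(p_m',m)$ are negligible. The identity (4.17) with $L=1$ needs no moment assumption and gives
$$\frac{b(p,m)}p=b(1,m)+\sum_{i=0}^{m-3}\Big(1-\frac{i+1}p\Big)_+\Delta^2b(i,m).$$
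The weights are nondecreasing in $p$, and the second differences are nonpositive. Hence
$$\frac{b(p_m,m)}{p_m}-\frac{b(p'_m,m)}{p'_m}\ge\Big(\frac1{p_m}-\frac1{p_m'}\Big)|\Delta^2b(0,m)|\ge\frac{|\Delta^2b(0,m)|}{m^2}.$$
So $\Delta^2b(0,m)$ is negligible.

The rest is an asymptotic form of the idea, due to Zinger (1956), that uniformity of the normalized residual vector characterizes the normal law. Let $u$ be as in Section 4.5. By (4.13), the difference $\mathbb E_F[u_1^ru_2^s]-\mathbb E_\Phi[u_1^ru_2^s]$ is negligible whenever $r+s$ is even. The almost sure convergence $\sqrt m\,u_1\to\xi_1$ needs only two moments, so Fatou's lemma gives
$$\mathbb E\xi^{2r}\le\liminf_m m^r\,\mathbb E_Fu_1^{2r}=(2r-1)!! .$$
Thus $F$ has all moments, and (4.21) applies. With the exponents $(2r,0)$ it shows that all even moments are those of $\Phi$. With the exponents $(r,r)$ for odd $r$ it shows that $(\mathbb E\xi^r)^2=0$. Since $\Phi$ is determined by its moments, $F=\Phi$. $\square$
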